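\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\slin}{\sigma_{\mathrm{lin}}}
\newcommand{\sjac}{\sigma_{\mathrm{jac}}}
\newcommand{\Snl}{S_{\mathrm{nl}}}

\title{Optimal noise thresholds for the identifiability of differential equations without derivative bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differential equation learned from data can only be trusted if no other equation of its class explains the same data. The known noise-robust uniqueness tests, due to Hauger, Scholl, and Kutyniok, differentiate the data, so their validity rests on bounds for high derivatives of the unknown solution. We construct tests whose threshold is the uniform error of the data and nothing else. They apply to linear constant-coefficient partial differential equations (PDEs) of every order and dimension, and to algebraic and analytic PDEs $u_t=F(u,\partial_x^lu)$ in one space dimension. The nonlinear case follows from a classification which turns the Jacobian criterion into two linear conditions. Matching lower bounds show that the tests attain the optimal noise rate for every degree of smoothness without knowing it. For $u_t=F(u,u_x)$ we determine the exact noise level up to which each individual solution can be certified. Finally, we prove that in two or more space dimensions the nonlinear problem cannot be solved from the noise level alone.
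\end{abstract}

\section{Introduction}

Methods that recover governing equations symbolically \citep{brunton,rudy} search large classes of equations, and several members of a class may share the observed solution. Scholl et al.\ \citep{scholl1,scholl2} gave rank criteria for uniqueness from exact data. Hauger, Scholl, and Kutyniok \citep{hauger} turned these criteria into thresholds for noisy data, and named as a limitation that the thresholds involve constants which a user may not know. Related work treats identifiability within prescribed operator families \citep{he,salmaniw,boulle}, the role of chaos \citep{shumaylov}, reconstruction in the limit of vanishing noise \citep{morina}, and stability for sets of ODE solutions \citep{pan}. To our knowledge, Theorems 2 and 3 of \citep{hauger} are still the best guarantees for testing uniqueness in the sense of \citep{scholl2} from one noisy solution, and no lower bounds are known. We improve them in four ways.
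\begin{enumerate}
\item For all linear PDEs, and for nonlinear PDEs $u_t=F(u,\partial_x^lu)$, we remove every constant except the data error from the threshold (Theorems~\ref{thm:lin} and~\ref{thm:nl}). The main step is a classification of the solutions with degenerate Jacobian (Theorem~\ref{thm:structure}), in which solutions are assumed analytic if $l\ge2$.
\item The new tests have the optimal noise rate, also in comparison with tests that know the smoothness of the solution (Theorem~\ref{thm:lower}).
\item For nonlinear PDEs in $(u,u_x)$, the features used in all experiments of \citep{hauger}, we find the exact critical noise level of every solution (Theorem~\ref{thm:exact}).
\item In higher dimensions we show that nonlinear PDEs do require information on derivatives, although of one order less than in \citep{hauger} (Theorem~\ref{thm:counter} and Proposition~\ref{prop:brouwer}).
\end{enumerate}

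\section{Background}

We work on $Q=[-1,1]^{m+1}$, with interior $U$ and points $z=(t,x)$. Other boxes reduce to this one by rescaling. A \emph{library} is a tuple $G=(g_1,\dots,g_k)$ with $g_j=\partial_x^{\alpha_j}u$ for distinct multi-indices $\alpha_j$. Its order is $l=|\alpha_k|=\max_j|\alpha_j|$, and $J_G$ is its $k\times(m+1)$ Jacobian.

\begin{definition}[Uniqueness \citep{scholl1,scholl2}]
Let $V$ be a class of functions $\R^k\to\R$, and let $u$ satisfy $u_t=F(G)$ on $U$ for some $F\in V$. The PDE of $u$ is \emph{unique} if no other element of $V$ has this property.
\end{definition}

The class $V$ is either that of linear functions, or a \emph{nonlinear class}. By the latter we mean any class of real-analytic functions that contains the polynomials, for example all analytic functions or the algebraic ones among them. Solutions belong to $C^{\max(l,1)}(Q)$ in the linear case and to $C^{l+1}(Q)$ in the nonlinear case. We use two facts from \citep{scholl2}.
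\begin{itemize}
\item[(F1)] A linear PDE is unique if and only if $g_1,\dots,g_k$ are linearly independent.
\item[(F2)] A PDE in a nonlinear class is unique if $G(U)$ has an interior point. This holds in particular if $J_G$ has rank $k$ at some point.
\end{itemize}

We write $|\cdot|$ for the Euclidean norm and $\sigma_j$ for the $j$-th largest singular value. Further, $|u|_j=\max_Q\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}u|$, where the indices run over all $m+1$ variables, and $\|u\|_{C^s}=\max_{j\le s}|u|_j$ for integers $s$. The margins by which the two rank criteria hold are
\[
\slin(u)=\min_{|c|=1}\|c\cdot G\|_\infty,\qquad \sjac(u)=\max_{z\in Q}\sigma_k(J_G(z)).
\]
If $A$ is the matrix of values of $G$ at any $N$ points, then $\sigma_k(A)/\sqrt N\le\slin(u)$.

The algorithms NR-FRanCo and NR-JRC of \citep{hauger} approximate this matrix $A$, or $A=J_G(z)$, by a finite-difference matrix $\tilde A$. Given $\|A-\tilde A\|_F\le\epsilon_A$ and $\epsilon_A<C_1^{low}\le\sigma_1(A)\le C_1^{up}$, they use the implications
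\[
\text{non-unique}\ \Rightarrow\ \frac{\sigma_k(\tilde A)}{\sigma_1(\tilde A)}\le\frac{\epsilon_A}{C_1^{low}-\epsilon_A},
\qquad
\sigma_k(A)\ge C_n\ \Rightarrow\ \frac{\sigma_k(\tilde A)}{\sigma_1(\tilde A)}\ge\frac{C_n-\epsilon_A}{C_1^{up}+\epsilon_A}.
\]
The essential unknown is $\epsilon_A$. It contains a truncation error, which is bounded through derivatives of $u$ of higher order than those in $A$.

Our data are a function $\tilde u\in C(Q)$ and a number $\epsilon$ with $\|\tilde u-u\|_\infty\le\epsilon$. If $\tilde u$ is interpolated from samples, then $\epsilon$ includes the interpolation error; see Proposition~\ref{prop:hankel} and Section~\ref{sec:disc}.

\begin{definition}[Sound test]
A test receives $(\tilde u,\epsilon)$ and either certifies uniqueness or abstains. It is \emph{sound} if it abstains whenever $\tilde u$ is within $\epsilon$ of a solution with a non-unique PDE. It \emph{tolerates} $\epsilon$ at $u$ if it certifies for all $\tilde u$ within $\epsilon$ of $u$.
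\end{definition}

This is one-sided inference in the sense of Donoho \citep{donoho}. The data $\tilde u=(u+v)/2$ give the usual two-point obstruction:
\begin{equation}\label{eq:two}
\text{if $\|u-v\|_\infty\le2\epsilon$ and the PDE of $v$ is not unique, no sound test tolerates $\epsilon$ at $u$.}
\end{equation}
This remains true for tests that are sound only on some set of solutions containing $v$.

\section{Methods}

Subsection~\ref{sec:weak} introduces a substitute for the smallest singular value which does not differentiate the data. We apply it to linear PDEs in Subsection~\ref{sec:lin} and to nonlinear PDEs in Subsection~\ref{sec:nl}. Subsection~\ref{sec:opt} proves optimality, and Subsection~\ref{sec:high} treats nonlinear PDEs in higher dimensions. Constants $C,c_0,c_1>0$ depend only on $m$, $s$, and the multi-indices. None of them is needed to run a test.

\subsection{Weak singular values}\label{sec:weak}

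As in weak-form equation discovery \citep{schaeffer,messenger}, we move all derivatives onto test functions. In this subsection the $\alpha_j$ may also involve $t$. For $c\in\R^k$, $\phi\in C_c^\infty(U)$, and $f\in C(Q)$ put
\[
P_c=\sum_jc_j\partial^{\alpha_j},\qquad
\Lambda_\phi(f)=\Big((-1)^{|\alpha_j|}\int f\,\partial^{\alpha_j}\phi\Big)_{j=1}^k,\qquad
\|\phi\|_G=\int\big|(\partial^{\alpha_j}\phi)_{j=1}^k\big|.
\]
The \emph{weak singular value} of $f$ is
\begin{equation}
S_G(f)=\min_{|c|=1}\ \sup_{\|\phi\|_G\le1}|c\cdot\Lambda_\phi(f)|.
\end{equation}
We define $S_G^\circ(f)$ in the same way, using only test functions with $\int\phi=0$. Since $|\Lambda_\phi(f)|\le\|f\|_\infty\|\phi\|_G$, each supremum is a seminorm in $c$, and the minima are attained.

\begin{lemma}\label{lem:weak}
Let $S$ be $S_G$ or $S_G^\circ$, and let $u\in C^l(Q)$.
\begin{enumerate}
\item[(a)] $|S(f_1)-S(f_2)|\le\|f_1-f_2\|_\infty$.
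\item[(b)] $S_G(u)=0$ if and only if $P_cu=0$ for some $c\ne0$. Likewise, $S_G^\circ(u)=0$ if and only if $P_cu$ is constant for some $c\neq0$.
\item[(c)] Let $\|u\|_{C^s}\le L$, let $c$ attain the minimum in $S(u)$, and let $\beta$ be a multi-index with $j=l+|\beta|<s$. If $S=S_G^\circ$, assume $\beta\ne0$. Then
\[
\|\partial^\beta P_cu\|_\infty\le CL\,(S(u)/L)^{1-j/s}.
\]
\item[(d)] If $W$ has the rows $\Lambda_{\phi_1}(f),\dots,\Lambda_{\phi_N}(f)$ for $N\ge k$ admissible test functions, then $\sigma_k(W)/\sqrt N\le S(f)$. Some choice with $N=k$ gives $\sigma_k(W)/\sqrt N\ge S(f)/(2k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $|\Lambda_\phi(f_1-f_2)|\le\|f_1-f_2\|_\infty\|\phi\|_G$, and (b) from $c\cdot\Lambda_\phi(u)=\int\phi\,P_cu$.

Part (c) is an inequality of Landau--Kolmogorov type. Fix $K\in C_c^\infty((0,1)^{m+1})$ with $\int Kq=q(0)$ for all polynomials $q$ of degree less than $s$. Given $z\in Q$, choose a diagonal sign matrix $\Sigma$ with $z+\Sigma(0,1)^{m+1}\subset U$. For $0<r\le1$ set $K_r(y)=r^{-m-1}K(\Sigma(y-z)/r)$. Taylor's theorem and integration by parts give
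\[
|\partial^\beta P_cu(z)|\le\Big|\int P_cu\;\partial^\beta K_r\Big|+CLr^{s-j}\le CS(u)r^{-j}+CLr^{s-j}.
\]
Here we used that $\|\partial^\beta K_r\|_G\le Cr^{-j}$, and that $\int\partial^\beta K_r=0$ if $\beta\ne0$. By (a), $S(u)\le L$. Take $r=(S(u)/L)^{1/s}$, or let $r\to0$ if $S(u)=0$.

In (d), a minimizing $c$ satisfies $|Wc|\le\sqrt N\,S(f)$. For the second claim we use the standard maximal-volume argument. If $S(f)>0$, the admissible vectors $\Lambda_\phi(f)$ span $\R^k$. Choose $k$ of them such that $|\det W|$ is at least half its supremum. By Cramer's rule, every admissible vector is a combination of these with coefficients in $[-2,2]$. Hence $S(f)\le2\sqrt k\,|Wc|$ for all unit vectors $c$.
\end{proof}

By (d), an ordinary singular value decomposition provides a rigorous lower bound for $S$, whatever test functions are chosen. A lower bound is all that a certificate needs.

\subsection{Linear PDEs}\label{sec:lin}

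\begin{theorem}\label{thm:lin}
Let $u$ solve a linear PDE for any library $G$ in any dimension, and let $\|\tilde u-u\|_\infty\le\epsilon$. If the PDE is not unique, then
\begin{equation}
S_G(\tilde u)\le\epsilon.
\end{equation}
If it is unique, then $S_G(u)>0$, and $S_G(\tilde u)>\epsilon$ whenever $\epsilon<S_G(u)/2$. Moreover, for every $s>l$ and $L\ge\|u\|_{C^s}$,
\begin{equation}\label{eq:ratelin}
S_G(u)\ge c_0L\,(\slin(u)/L)^{s/(s-l)}.
\end{equation}
\end{theorem}

\begin{proof}
By (F1) and Lemma~\ref{lem:weak}(b), the PDE is unique if and only if $S_G(u)>0$. Lemma~\ref{lem:weak}(a) gives both statements on $\tilde u$, and Lemma~\ref{lem:weak}(c) with $\beta=0$ gives \eqref{eq:ratelin}.
\end{proof}

Thus the test $S_G(\tilde u)>\epsilon$ is sound, and it tolerates a positive noise level at every solution with a unique PDE. For the standard libraries in one space dimension, Prony's classical observation that exponential sums obey linear recurrences gives such a test on raw samples, with no interpolation.

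\begin{proposition}\label{prop:hankel}
Let $m=1$, and let $u$ solve a linear PDE for $G=(u,u_x,\dots,\partial_x^lu)$. For $N\ge k$ and $h>0$ let $H=(u(t_i,x_i+jh))_{1\le i\le N,\,0\le j\le l}$, with all points in $Q$. Let $\tilde H$ differ from $H$ by at most $\epsilon$ in each entry. If the PDE is not unique, then $\sigma_k(\tilde H)\le\sqrt{Nk}\,\epsilon$. If it is unique, then $\sigma_k(H)>0$ for suitable points and $h$.
\end{proposition}

\begin{proof}
If $P_cu=0$ with $c\neq0$, every $u(t,\cdot)$ extends to an element of the kernel of $P_c$ on $\R$. This kernel is translation invariant and has dimension at most $l$. By the Cayley--Hamilton theorem, the characteristic polynomial of the shift by $h$ yields a null vector of $H$. Hence $\sigma_k(\tilde H)\le\|\tilde H-H\|_F$.

If the PDE is unique, choose $z_1,\dots,z_k\in U$ such that the $G(z_i)$ are independent. Forming forward difference quotients is an invertible column operation on $H$, and the resulting rows tend to $G(z_i)$ as $h\to0$.
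\end{proof}

\subsection{Algebraic and analytic PDEs}\label{sec:nl}

Let $m=1$. The Jacobian criterion can then hold only if $k\le2$, so the libraries of positive order that contain $u$ and to which it applies are $G=(u,\partial_x^lu)$. The condition $\det J_G\equiv0$ is nonlinear in the derivatives of $u$. Once we use that $u$ solves \emph{some} PDE, it splits into two linear conditions.

\begin{theorem}\label{thm:structure}
Let $m=1$, $l\ge1$, and let $u$ solve a PDE in a nonlinear class for $G=(u,\partial_x^lu)$. If $l\ge2$, let $u$ be analytic on $U$. Then $\det J_G\equiv0$ if and only if one of the following holds:
\begin{enumerate}
\item[(i)] $u_t$ and $u_x$ are linearly dependent, that is, $u$ is a plane wave;
\item[(ii)] $\partial_x^lu=\kappa u+\kappa'$ for some constants $\kappa,\kappa'$.
\end{enumerate}
For $l=1$, the condition $\det J_G\equiv0$ is equivalent to (i) alone.
\end{theorem}

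Travelling waves \citep{rudy} and solutions of auxiliary elliptic equations \citep{salmaniw} are known sources of non-uniqueness. The theorem says that nothing beyond (i) and (ii) can occur.

\begin{proof}
Condition (i) makes the columns of $J_G$ dependent, and (ii) makes its rows dependent. Conversely, assume $\det J_G\equiv0$.

\medskip\noindent\emph{The case $l=1$.} Let $w=(u_t,u_x)$, let $Z=\{z\in U:w(z)=0\}$, and let $F_1,F_2$ be the partial derivatives of $F$. Differentiating the PDE gives
\begin{equation}\label{eq:transport}
w_t=F_1(G)\,w+F_2(G)\,w_x.
\end{equation}
The rows of $J_G$ are $w$ and $w_x$. So outside $Z$ the vector $w_x$ is parallel to $w$, and by \eqref{eq:transport} so is $w_t$. Therefore $w/|w|$ equals a constant $\nu$ on each component $\Omega$ of $U\setminus Z$. If $Z$ is empty, this proves (i). Assume that $Z$ is not empty, so that every component has a boundary point in $U$.

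For $\tau\perp\nu$ we have $\partial_\tau u=0$ on $\Omega$, and hence $\partial_\tau w=0$ on $\Omega$. A chord of $U$ with direction $\tau$ that meets $\Omega$ therefore cannot reach $Z$. It follows that $\Omega=\{z\in U:\nu\cdot z\in I\}$ for an open interval $I$.

Let $z_0\in U\cap\partial\Omega$. Then $z_0\in Z$, and $\nu\cdot z_0$ is an endpoint of $I$. Along the integral curve of $X=(1,-F_2(G))$ through $z_0$, equation \eqref{eq:transport} is a homogeneous linear ODE for $w$. So this curve stays in $Z$ and does not enter $\Omega$ in either time direction. This forces $\nu\cdot X(z_0)=0$. With $\gamma(z)=F_2(u(z),0)$ we obtain
\begin{equation}\label{eq:speed}
u_t=\gamma(z_0)\,u_x\quad\text{on }\Omega,\qquad\text{for every }z_0\in U\cap\partial\Omega.
\end{equation}
In particular $u_x\ne0$ on $\Omega$, and $\gamma$ is constant on $U\cap\partial\Omega$.

The function $\gamma$ is $C^1$, and $\nabla\gamma=0$ on $Z$. Integrate its derivative along the segment joining two points of $Z$. The part of the segment in $Z$ contributes zero. Each of the countably many remaining intervals lies in one component and has both endpoints on its boundary, so it also contributes zero. Thus $\gamma$ is constant on $Z$, and \eqref{eq:speed} gives (i).

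\medskip\noindent\emph{The case $l\ge2$.} By analyticity it suffices to prove (i) or (ii) on some open set. If $u_t\equiv0$, then (i) holds. Otherwise we work near a point where $u_t\ne0$. There $(u,x)$ are coordinates, and $\det J_G=0$ says that $\partial_x^lu=f(u)$ for some $f$. Consequently $u_t=F(u,f(u))$ is a nonvanishing analytic function of $u$. Separation of variables gives
\[
u=\Psi(t+a(x))
\]
with analytic $\Psi$ and $a$, and $\Psi'\ne0$. If $a$ is affine, then (i) holds. Assume that it is not.

Let $D$ denote differentiation in the argument $y$ of $\Psi$. By the chain rule there are polynomials $B_x(\lambda)=\sum_{j=1}^lB_j(x)\lambda^j$, with $B_l=(a')^l$, such that $(\psi\circ a)^{(l)}(x)=(B_x(D)\psi)(a(x))$ for all smooth $\psi$. Since $y=t+a(x)$ and $x$ are independent coordinates, $B_x(D)\Psi=f\circ\Psi$ for all $x$ in an interval.

Fix $x_0$ in this interval and write $b(\lambda)=B_{x_0}(\lambda)=\sum_jb_j\lambda^j$, so that $b_0=0$. Each $B_x-b$ annihilates $\Psi$, and not all of these polynomials vanish, because $(a')^l$ is not constant. Let $p$ be the monic polynomial of least degree with $p(D)\Psi=0$. It is real and divides every $B_x-b$. Therefore
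\begin{equation}\label{eq:inv}
(\psi\circ a)^{(l)}=(b(D)\psi)\circ a\qquad\text{for every complex solution $\psi$ of }p(D)\psi=0.
\end{equation}
As $\partial_x^lu=(b(D)\Psi)(t+a(x))$, it remains to show that $b(D)\Psi=\kappa\Psi+\kappa'$.

\smallskip\noindent\emph{Suppose that $0$ is the only root of $p$.} Then $\Psi$ is a polynomial of degree $q\ge1$, and \eqref{eq:inv} holds for $\psi=y,\dots,y^q$. The choice $\psi=y$ gives $a^{(l)}=b_1$. So $a$ is a polynomial, of degree $d\ge2$ and with leading coefficient $A$, say. If $b_j=0$ for all $j<q$, then $b(D)\Psi$ is constant and we are done. Otherwise let $j<q$ be minimal with $b_j\ne0$. By \eqref{eq:inv},
\[
(a^j)^{(l)}=j!\,b_j,\qquad (a^{j+1})^{(l)}=(j+1)!\,(b_ja+b_{j+1}).
\]
The first identity gives $jd=l$ and $l!\,A^j=j!\,b_j$. Comparing leading coefficients in the second then gives $\binom{l+d}{d}=j+1$. This is impossible, since $\binom{l+d}{d}\ge l+1>j+1$.

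\smallskip\noindent\emph{Suppose that $p$ has a nonzero root.} For each such root $\lambda$, the function $E_\lambda=e^{\lambda a}$ satisfies $E_\lambda^{(l)}=b(\lambda)E_\lambda$ by \eqref{eq:inv}. So it extends to an entire function of exponential type. It has a zero, for otherwise Hadamard's factorization theorem would make $a$ affine. Hence $a'=E_\lambda'/(\lambda E_\lambda)$ extends meromorphically to $\mathbb C$ with a nonzero residue somewhere.

If $p$ had a multiple root $\mu$, possibly $\mu=0$, then by \eqref{eq:inv} the pair $e^{\mu a},\,ae^{\mu a}$ would solve a linear ODE system with constant coefficients. Both functions would be entire, $a$ would be meromorphic, and all residues of $a'$ would vanish. So all roots are simple, and
\[
\Psi(y)=A_0+\sum_{p(\lambda)=0,\ \lambda\ne0}A_\lambda e^{\lambda y}.
\]
If $b$ vanishes at all nonzero roots, then $b(D)\Psi=0$ and we are done. So let $\lambda$ be a root with $b(\lambda)\ne0$.

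We claim that $E_\lambda$ has infinitely many simple zeros. Write $E_\lambda=\sum_jC_je^{\omega_jx}$ with $C_j\ne0$ and distinct $l$-th roots $\omega_j$ of $b(\lambda)$. There are at least two terms, since $E_\lambda$ has a zero. The $\omega_j$ lie on a circle, so we can number them such that those with $j\ge3$ lie strictly on one side of the line through $\omega_1$ and $\omega_2$. For one choice of sign, $x_N=\pm2\pi iN/(\omega_2-\omega_1)$ satisfies $\operatorname{Re}((\omega_j-\omega_1)x_N)\to-\infty$ for all $j\ge3$ as the integer $N$ grows. Thus
\[
e^{-\omega_1x_N}E_\lambda(x+x_N)\longrightarrow C_1e^{\omega_1x}+C_2e^{\omega_2x}
\]
locally uniformly. The limit has a simple zero, and Hurwitz's theorem proves the claim.

Let $\mu$ be any nonzero root of $p$. From $E_\mu'/E_\mu=(\mu/\lambda)E_\lambda'/E_\lambda$ we see that $E_\mu$ and $E_\lambda$ have the same zeros, with orders in the ratio $\mu/\lambda$. So $E_\mu$ is not a polynomial. This implies $b(\mu)\ne0$, and by the claim $E_\mu$ has a simple zero as well. Both $\mu/\lambda$ and $\lambda/\mu$ are therefore positive integers, and $\mu=\lambda$. Being the only nonzero root, $\lambda$ is real, and $b(D)\Psi=b(\lambda)(\Psi-A_0)$. This proves (ii).
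\end{proof}

Both alternatives can be tested in weak form. Let $S_\nabla$ be the weak singular value for the library $(u_t,u_x)$, and set $\Snl=\min\{S_\nabla,S_G^\circ\}$.

\begin{theorem}\label{thm:nl}
Let $u$ and $G$ be as in Theorem~\ref{thm:structure}, and let $\|\tilde u-u\|_\infty\le\epsilon$. If the PDE is not unique, then
\begin{equation}
\Snl(\tilde u)\le\epsilon.
\end{equation}
If $J_G$ has full rank at some point, then $\Snl(u)>0$, and $\Snl(\tilde u)>\epsilon$ whenever $\epsilon<\Snl(u)/2$. Moreover, for every $s>l+1$ and $L\ge\|u\|_{C^s}$,
\begin{equation}\label{eq:ratenl}
\Snl(u)\ge c_0L\,(\sjac(u)/L)^{s/(s-l-1)}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weak}(b) and Theorem~\ref{thm:structure}, $\Snl(u)=0$ if and only if $\det J_G\equiv0$. The statements on $\tilde u$ follow from (F2) and Lemma~\ref{lem:weak}(a).

If $\Snl(u)=S_\nabla(u)$, with minimizer $c$, then $J_Gc=(P_cu,\partial_x^lP_cu)$ for $P_c=c_1\partial_t+c_2\partial_x$. If $\Snl(u)=S_G^\circ(u)$, with minimizer $c$, then $J_G^Tc=\nabla P_cu$ for $P_c=c_1+c_2\partial_x^l$. In both cases Lemma~\ref{lem:weak}(c) and $\Snl(u)\le L$ give $\sigma_2(J_G)\le CL(\Snl(u)/L)^{1-(l+1)/s}$ on $Q$, which is \eqref{eq:ratenl}.
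\end{proof}

\subsection{Optimality}\label{sec:opt}

The next theorem and \eqref{eq:two} show that \eqref{eq:ratelin} and \eqref{eq:ratenl} are optimal up to a constant factor. This holds even among tests that are given $s$ and $L$.

\begin{theorem}\label{thm:lower}
Fix a library of order $l\ge1$, and consider either
\begin{enumerate}
\item[(a)] the linear class, with $\sigma=\slin$ and $j=l$, or
\item[(b)] a nonlinear class, with $\sigma=\sjac$ and $j=l+1$, where $g_1=u$ and $k\le m+1$.
\end{enumerate}
Let $s>j$, and let $\epsilon/L>0$ be sufficiently small. Then there are analytic solutions $u,v$ with $C^s$ norms at most $L$ such that the PDE of $v$ is not unique and
\[
\|u-v\|_\infty\le\epsilon,\qquad \sigma(u)\ge c_1L\,(\epsilon/L)^{1-j/s}.
\]
\end{theorem}

\begin{proof}
We construct $u,v$ for $L=1$; the general case follows on multiplying them by $L$. Let $I=\{1,\dots,k-1\}$ in (a) and $I=\{2,\dots,k-1\}$ in (b). Choose distinct $\xi_r\in\R^m$, $r\in I$, such that the matrix $(\xi_r^{\alpha_i})_{i,r\in I}$ is invertible and, in (b), the $\xi_r$ are linearly independent. A generic choice works, because distinct monomials are independent.

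There is a vector $c$ supported in $I\cup\{k\}$, with $c_k=1$, such that $P_ce^{\xi_r\cdot x}=0$ for all $r\in I$. Choose $\xi\in\R^m$ with $\|\xi\|_1=1$ and $A=\sum_{|\alpha_i|=l}c_i\xi^{\alpha_i}\ne0$. In (b), choose it also outside the span of the $\xi_r$, which is possible as $k-2<m$. With $\chi=0$ in (a) and $\chi=1$ in (b), put
\[
v=\eta\Big(\chi t+\sum_{r\in I}e^{\xi_r\cdot x}\Big),\qquad
u=v+\epsilon\sin\Big(\omega\,\xi\cdot x-\frac{l\pi}{2}\Big),\qquad \omega=(2\epsilon)^{-1/s}.
\]
Here $\eta>0$ is fixed such that $\|v\|_{C^s}\le1/2$, so $\|u\|_{C^s}\le1$ for $\epsilon\le1/2$. Both functions solve the PDE with constant right-hand side $\eta\chi$. For $v$ it is not unique, since $P_cv=0$.

Let $\theta=\epsilon\omega^j$. As $\epsilon\to0$, we have $\theta\to0$ and $u\to v$ in $C^j$. Form the library $G$ of $u$, and put $\hat G=(g_1,\dots,g_{k-1},P_cu/\theta)$. Then $\hat G=RG$ for an invertible matrix $R$ with $\|R\|\le C/\theta$.

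In (a), $P_cu/\theta=A\sin(\omega\,\xi\cdot x)+O(1/\omega)$, and $g_1,\dots,g_{k-1}$ converge uniformly to independent functions. By the Riemann--Lebesgue lemma, the $L^2(Q)$ Gram matrix of $\hat G$ converges to an invertible block diagonal matrix. Hence $\min_{|b|=1}\|b\cdot G\|_{L^2}\ge\theta/C$, and so $\slin(u)\ge\theta/C$.

In (b), the first row of $J_{\hat G}(0)$ converges to a vector with $t$-component $\eta$. The rows indexed by $I$ converge to a basis of the span of the $(0,\xi_r)$, and the last row converges to $A\,(0,\xi)$. The limit has rank $k$, so $\sigma_k(J_G(0))\ge\theta/C$. In both cases $\theta=2^{-j/s}\epsilon^{1-j/s}$, which completes the proof.
\end{proof}

Theorem~\ref{thm:lower} concerns the worst solution with a given margin. For $G=(u,u_x)$ we can determine the critical noise level of every single solution. For $f\in C(Q)$ let
\[
T_\nu(f)=\tfrac12\max\{|f(z)-f(z')|:\ z,z'\in Q,\ \nu\cdot z=\nu\cdot z'\},\qquad T(f)=\inf_{\|\nu\|_1=1}T_\nu(f).
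\]
Evaluating $T$ requires only differences of data values and a search over one angle.

\begin{theorem}\label{thm:exact}
Let $m=1$ and $G=(u,u_x)$, and let $u$ solve a PDE in a nonlinear class.
\begin{enumerate}
\item[(a)] For every $f\in C(Q)$, the uniform distance from $f$ to the set of solutions with a non-unique PDE equals $T(f)$.
\item[(b)] The test $T(\tilde u)>\epsilon$ is sound and tolerates every $\epsilon<T(u)/2$ at $u$. No sound test tolerates any $\epsilon>T(u)/2$ at $u$.
\item[(c)] Suppose that $u\in C^s(Q)$ and $|u|_j<L_j$ for $0\le j\le s$. A test that is sound only for solutions obeying these bounds still cannot tolerate any $\epsilon>T(u)$ at $u$.
\end{enumerate}
\end{theorem}

So prior bounds on any finite number of derivatives improve the tolerated noise by a factor of at most two.

\begin{proof}
Let $\mathcal N$ be the set of solutions with a non-unique PDE. By (F2) and Theorem~\ref{thm:structure}, each $v\in\mathcal N$ is a function of $\nu\cdot z$ for some $\nu$. Hence $T(f)\le T_\nu(f)\le\|f-v\|_\infty$.

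Conversely, let $v=\varphi(\nu\cdot z)$, where $\varphi$ is a polynomial and $\nu=(\nu_1,\nu_2)$ has $\nu_2\neq0$. Then $v_t=(\nu_1/\nu_2)v_x$. Two polynomials in one variable are algebraically dependent, so $H(v,v_x)=0$ for some polynomial $H\ne0$. Adding $H$ to the right-hand side shows that $v\in\mathcal N$. By polynomial approximation and a small change of $\nu$ we obtain, for every $s\ge0$:
\begin{equation}\label{eq:dense}
\text{if $\varphi\in C^s[-1,1]$ and $\|\nu\|_1=1$, then $\varphi(\nu\cdot z)$ is a $C^s(Q)$ limit of elements of $\mathcal N$.}
\end{equation}

Given $f$ and $\nu$, let $\varphi(y)$ be the mean of the maximum and the minimum of $f$ on the chord $\{z\in Q:\nu\cdot z=y\}$. This is the classical best approximation by a ridge function. The chord depends continuously on $y\in[-1,1]$, so $\varphi$ is continuous, and $\|f-\varphi(\nu\cdot z)\|_\infty=T_\nu(f)$. With \eqref{eq:dense} this proves (a). Part (b) follows from (a), the triangle inequality, and \eqref{eq:two}.

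For (c), choose $\nu$ with $\|\nu\|_1=1$ and $T_\nu(u)<\epsilon$, and a corner $z_\nu$ of $Q$ with $\nu\cdot z_\nu=1$. Let $\varphi(y)=u(yz_\nu)$ and $v_0(z)=\varphi(\nu\cdot z)$. The points $z$ and $(\nu\cdot z)z_\nu$ lie on the same chord, so $\|u-v_0\|_\infty\le2T_\nu(u)<2\epsilon$. Since $\|\nu\|_1=\|z_\nu\|_\infty=1$, the chain rule gives $|v_0|_j=\|\varphi^{(j)}\|_\infty\le|u|_j<L_j$. By \eqref{eq:dense}, some $v\in\mathcal N$ satisfies the same strict inequalities, and \eqref{eq:two} applies.
\end{proof}

\subsection{Nonlinear PDEs in higher dimensions}\label{sec:high}

Theorem~\ref{thm:nl} does not extend to $m\ge2$, even for first-order equations and with a known Lipschitz bound. The proof approximates a saddle by developable surfaces, using a corrugation of the kind familiar from convex integration \citep{gromov}.

\begin{theorem}\label{thm:counter}
Let $m\ge2$ and $G=(u,\nabla_xu)$, and fix a nonlinear class. The solution $u=t+x_1x_2+\sum_{i\ge3}x_i^2$ of $u_t=1$ has $|\det J_G|=2^{m-2}$ everywhere. Nevertheless it is a uniform limit of analytic solutions with non-unique PDEs and uniformly bounded gradients. Hence no sound test tolerates any $\epsilon>0$ at $u$.
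\end{theorem}

\begin{proof}
The determinant is read off from $G=(u,x_2,x_1,2x_3,\dots,2x_m)$. Fix $0<\delta\le1/2$. For functions $\theta,\eta$ on $[-2,2]$ put $\xi(y)=\int_0^y\theta\eta'$ and $\zeta(y)=\int_0^y\eta$. The choice $\theta=\frac\delta2\cos(y/\delta)$, $\eta=4\sin(y/\delta)$ gives $\xi=y+\frac\delta2\sin(2y/\delta)$ and $|\zeta|\le8\delta$. Approximating this choice in $C^1$, we find \emph{polynomials} $\theta,\eta$ such that, on $[-2,2]$,
\[
|\theta|\le\delta,\qquad|\theta'|\le\tfrac23,\qquad|\eta|\le5,\qquad|\xi(y)-y|\le\delta,\qquad|\zeta|\le9\delta.
\]
For $|x_1|,|x_2|\le1$ the equation $y=x_2+x_1\theta(y)$ has a unique solution $y\in(-2,2)$. It depends analytically on $(x_1,x_2)$, and $|y-x_2|\le\delta$. Define
\[
w(x_1,x_2)=x_1\xi(y)+(x_2-y)\eta(y)+\zeta(y).
\]
Then $|w-x_1x_2|\le2\delta+5\delta+9\delta=16\delta$. The partial derivative of the right-hand side in $y$ is $\eta'(y)(x_1\theta(y)+x_2-y)=0$. Hence $w_{x_1}=\xi(y)$ and $w_{x_2}=\eta(y)$, and both are bounded independently of $\delta$.

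Let $H\ne0$ be a polynomial with $H(\xi,\eta)\equiv0$. The function $v=t+w+\sum_{i\ge3}x_i^2$ solves both $v_t=1$ and $v_t=1+H(v_{x_1},v_{x_2})$, and $\|u-v\|_\infty\le16\delta$. Now apply \eqref{eq:two}.
\end{proof}

Some control of derivatives is therefore necessary. An error bound for $G$ itself suffices, whereas NR-JRC needs one for $J_G$.

\begin{proposition}\label{prop:brouwer}
Let $u$ solve a PDE in a nonlinear class for any library with $k\le m+1$. Let $|\tilde G-G|\le\epsilon_G$ on a closed ball $B\subset U$ with center $z_0$ and radius $r$. The PDE is unique if there are $a\in\R^k$ and $J\in\R^{k\times(m+1)}$ with
\begin{equation}\label{eq:brouwer}
r\,\sigma_k(J)>\epsilon_G+\sup_{z\in B}|\tilde G(z)-a-J(z-z_0)|.
\end{equation}
If $J_G(z_0)$ has rank $k$, there is an $r$ for which this condition holds whenever $\epsilon_G$ is sufficiently small.
\end{proposition}

\begin{proof}
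The pseudoinverse satisfies $JJ^+=\mathrm{Id}$ and $\|J^+\|=1/\sigma_k(J)$. By \eqref{eq:brouwer}, for all $y$ near $a$ the map $h\mapsto J^+(y-G(z_0+h)+Jh)$ sends $\{|h|\le r\}$ into itself. By Brouwer's theorem it has a fixed point $h$, and applying $J$ gives $G(z_0+h)=y$. So (F2) applies. For the last claim take $a=G(z_0)$ and $J=J_G(z_0)$. The right-hand side of \eqref{eq:brouwer} is then at most $2\epsilon_G+o(r)$.
\end{proof}

\section{Examples}

We evaluate the certificates by hand on $Q=[-1,1]^2$. The first two functions come from Table~1 of \citep{hauger} and use $G=(u,u_x)$.

For $u=\cos(x-at)$, apply Proposition~\ref{prop:hankel} to the three samples at $t=0$ and $x=-1,0,1$. Then $H=\left(\begin{smallmatrix}\cos1&1\\1&\cos1\end{smallmatrix}\right)$ has $\sigma_2(H)=1-\cos1>0.45$. The threshold is $2\epsilon$, and noise lowers $\sigma_2$ by at most $2\epsilon$. So three samples certify the linear PDE under arbitrary errors of size $\epsilon\le0.11$.

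For $u=(x+t)e^t$ we show $T(u)\ge1/3$. Let $\tau$ be a direction with $\|\tau\|_\infty=1$ and $\tau_1\ge0$. If $|\tau_1+\tau_2|\ge1/3$, then $|u(\tau)-u(-\tau)|=2|\tau_1+\tau_2|\cosh\tau_1\ge2/3$. Otherwise $\tau_1>2/3$, and $u(1,0)-u(1-\tau_1,-\tau_2)\ge e-\frac43e^{1/3}>2/3$. By Theorem~\ref{thm:exact}, the equation $u_t=u+u_x$ is certified among all analytic PDEs for every $\epsilon<1/6$.

For $G=(u,u_{xx})$, the solution $e^{-t}\cos x$ of the heat equation satisfies (ii) of Theorem~\ref{thm:structure} but not (i). So the second alternative cannot be dropped.

\section{Discussion}\label{sec:disc}

To compare with finite differences, suppose that samples with error $\epsilon_0$ are given on a grid of mesh $h$, and that $\|u\|_{C^s}\le L$ is known. Let $j=l$ in the linear case and $j=l+1$ in the nonlinear case. The guarantees of \citep{hauger} need a margin of order $\epsilon_0h^{-j}+Lh^{s-j}$, which diverges as $h\to0$. Piecewise polynomial interpolation gives $\epsilon\le C(\epsilon_0+Lh^s)$, so Theorems~\ref{thm:lin} and~\ref{thm:nl} need a margin of order
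\[
L^{j/s}\epsilon_0^{1-j/s}+Lh^{s-j}.
\]
By the weighted AM--GM inequality this is never of larger order, and it stays bounded as $h\to0$. Finite differences reach the same order if their step is tuned to the true $s$ and $L$. Our tests need no such tuning.

If $s$ and $L$ are unknown, any modulus of continuity for $u$ bounds the interpolation error, and its contribution to $\epsilon$ vanishes as $h\to0$. Some assumption of this kind is unavoidable for nonlinear PDEs in $(u,u_x)$, because finitely many samples can always be interpolated by a polynomial plane wave. For random noise, any uniform confidence band for $u$ may serve as $(\tilde u,\epsilon)$. The probability of a false certificate is then at most the failure probability of the band.

When the test of Theorem~\ref{thm:lin} or~\ref{thm:nl} abstains, its statistic at $u$ is at most $2\epsilon$, and \eqref{eq:ratelin} or \eqref{eq:ratenl} bounds the margin from above. This corresponds to the verdict of non-uniqueness in \citep{hauger}, which is likewise conditional on a minimal margin $C_n$.

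Three limitations remain. Theorem~\ref{thm:structure} assumes analyticity for $l\ge2$, although without any quantitative bound. In nonlinear classes, libraries not containing $u$ are covered only by Proposition~\ref{prop:brouwer}. Finally, like the Jacobian criterion itself, our nonlinear results say nothing when $k>m+1$.

\section{Conclusion}

For linear PDEs in any dimension and for nonlinear PDEs $u_t=F(u,\partial_x^lu)$ in one space dimension, the rank criteria for uniqueness can be certified from the data and their uniform error alone, at the optimal noise rate. For $u_t=F(u,u_x)$ the critical noise level of a solution is exactly $T(u)/2$. In higher dimensions the noise level alone is insufficient for nonlinear PDEs, while an error bound on the library suffices.

\end{document}
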